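# Nearly Optimal Active Learning with Logged Data, for Every Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to learn a classifier for a whole population when the learner also holds data whose labels were revealed selectively by a logging policy. Existing algorithms query the poorly logged part of a disagreement region, and the leading term of their label complexity carries a disagreement coefficient. We give an algorithm that uses the logged labels to learn where to query within this region. Its leading term has no disagreement coefficient and depends on a smaller variance quantity than earlier bounds. We also prove lower bounds for every logging policy. They match our leading term up to constant factors in the numbers of queries and logged examples, and our second term up to logarithmic factors. The algorithm extends to logging policies that must be estimated.

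## 1 Introduction

We study active learning with logged data, a problem introduced by Yan, Chaudhuri and Javidi (2018). The learner holds $m$ examples, each of which had its label revealed with a probability $Q_0(x)$ that depends on the instance. It may also query labels from a stream of new examples. It must return a member of a class $\mathcal H$ whose population error is within $\epsilon$ of the best error $\nu$ in the class.

A lender, for example, observes repayment only for the applicants it approved. It can approve a few more as an experiment, but each experiment is costly. It should therefore run only those that supply information missing from its records.

The difficulty lies in deciding what is missing. The algorithm of Yan et al. (2018), and its improvement by the same authors (2019), query an example if it is poorly logged and two plausible classifiers disagree on it. Their leading term is proportional to a disagreement coefficient $\theta$, which can be of order $1/\nu$. Hanneke (2025) removed this factor in ordinary active learning, using a learner that may output classifiers outside $\mathcal H$. That result does not address how much a log can save.

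How many queries does a given log leave to be made? We show that the answer has two parts. Call $\lambda(x)=mQ_0(x)$ the *coverage* of $x$, let $F(t)=\Pr(\lambda(X)<t)$, and let $L$ be of order $\log(|\mathcal H|/\delta)+\log\log(1/\epsilon)$. With probability $1-\delta$, our algorithm succeeds after

$$
O\Big(\tau\min\{\nu,F(\tau)\}+a\min\big\{\theta(\nu+\epsilon\log\tfrac1\epsilon),\,F(a)\big\}+L\Big)
$$

queries. Here $a=\Theta(L/\epsilon)$ is the coverage needed to locate label noise. The level $\tau=O(L(\nu+\epsilon)/\epsilon^2)$, which depends on the instance, is the coverage needed to compare classifiers despite that noise. The disagreement coefficient occurs only in the second term, which vanishes once the log covers every point to level $a$.

We prove that both terms are needed, for every logging policy and every nonatomic instance distribution. The gain over earlier bounds can be polynomial. In one example they give $\epsilon^{-5/4}$ queries, ignoring the log costs $\epsilon^{-1}$, and our algorithm attains the optimal $\epsilon^{-1/2}$, all up to logarithmic factors. Finally, Yan et al. (2018) asked whether the logging policy has to be known. We show that it suffices to know a finite class containing it.

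## 2 Preliminaries

### 2.1 Problem Setup

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$ and $\mathcal H$ a finite class of classifiers. Write $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$ and $l(h)=\mathbb E\ell_h$. Let $h^\star$ minimize $l$ over $\mathcal H$. Throughout, $\nu\le1$ is any upper bound on $l(h^\star)$. The algorithm does not know $\nu$.

The logged data are $m$ independent triples $(X_i,Y_i,Z_i)$ with $(X_i,Y_i)\sim D$ and $\Pr(Z_i=1\mid X_i,Y_i)=Q_0(X_i)$. The learner sees $X_i$ and the bit $Z_i$, and sees $Y_i$ when $Z_i=1$. The online data are $n$ further independent draws from $D$, presented one at a time. After seeing each instance, the learner decides whether to query its label, and we again record the decision as $Z_i$.

Given $\epsilon,\delta\in(0,1/2]$, the learner must output $\hat h\in\mathcal H$ with $l(\hat h)\le l(h^\star)+\epsilon$ with probability at least $1-\delta$. Its cost is the number of online queries.

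### 2.2 Background on Disagreement-Based Active Learning

Let $\mathrm{DIS}(V)$ be the set of instances on which two members of $V$ disagree, and let $B(h,r)=\{h'\in\mathcal H:\Pr(h'(X)\neq h(X))\le r\}$. Disagreement-based algorithms maintain a set $V\ni h^\star$ and query inside $\mathrm{DIS}(V)$. We let $\theta\ge1$ be an upper bound on the disagreement coefficient (Hanneke, 2007):

$$
\sup_{r\ge\nu+\epsilon}\frac{\Pr(\mathrm{DIS}(B(h^\star,r)))}{r}\le\theta. \tag{1}
$$

Yan et al. (2018) obtain the label complexity

$$
\tilde O\Big(\theta\nu\Big(\frac{\nu+\epsilon}{\epsilon^2}\log\frac{|\mathcal H|}{\delta}-m\xi\Big)\Big), \tag{2}
$$

where $\xi$ is the infimum of $Q_0$ over a final disagreement region. They state this with an adjusted coefficient. As defined there it equals the ordinary one, because the union in its definition includes all singletons.

Yan et al. (2019) replace the infimum by an average. To reach accuracy $\epsilon$, their analysis requires a stream length $n$ with

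$$
\mathbb E\Big[\frac{\ell_{h^\star}}{mQ_0+n}\Big]\lesssim\frac{\epsilon^2}{\log(|\mathcal H|/\delta)}, \tag{3}
$$

after clipping a set of mass $O(\epsilon)$. The leading term of their query bound is $\tilde\theta\nu n$, where $\tilde\theta$ is the disagreement coefficient restricted to points with $mQ_0\lesssim n$.

### 2.3 Background on Error Estimators

Multiple importance sampling (Veach and Guibas, 1995) divides each observed loss by the total rate at which labels are observed at that instance. We combine it with label imputation, as in doubly robust estimation (Dudík et al., 2011b).

Fix a *reference* classifier $f$ and an *imputer* $g$. Define

$$
s_h(x)=\mathbf 1\{h(x)\ne g(x)\}-\mathbf 1\{f(x)\ne g(x)\},\qquad \chi_h(x)=|s_h(x)|=\mathbf 1\{h(x)\ne f(x)\}.
$$

Since $\ell_h=\ell_g+\mathbf 1\{h\neq g\}(1-2\ell_g)$, we have

$$
l(h)-l(f)=\mathbb E[s_h]-2\,\mathbb E[s_h\ell_g]. \tag{4}
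$$

The first term can be estimated without labels. If labels are observed at rate $w(x)$, the variance of the weighted estimate of the second is governed by $\mathbb E[\ell_g\chi_h/w]$.

**Additional Notations.** Set

$$
K=\lceil\log_2(1/\epsilon)\rceil,\qquad L=\ln\frac{7K^2|\mathcal H|^2}{\delta},\qquad A=c_0L,\qquad a=\frac A\epsilon,
$$

where $c_0=10^7$ has not been optimized. For $0\le k\le K$, let $\kappa_k=2^{k-K}$ and $\epsilon_k=\epsilon/\kappa_k$. In all upper bounds, $m\geq0$ and $n$ are multiples of $2^{K+1}$. This can be arranged by discarding fewer than $4/\epsilon$ examples from each source.

The algorithm is given a fixed policy $Q$, which is $Q_0$ when the logging policy is known. Write

$$
\lambda=mQ,\qquad\lambda_0=mQ_0,\qquad\lambda_a=\max\{\lambda,a\},\qquad F(t)=\Pr(\lambda(X)<t).
$$

Our upper bounds need only

$$
\mathbb E\big(\sqrt{\lambda}-\sqrt{\lambda_0}\big)^2\le L. \tag{5}
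$$

## 3 Algorithm

### 3.1 Main Ideas

The algorithm eliminates classifiers in epochs and halves the tolerated excess error each time. Three ideas determine how it collects labels.

**Key Idea 1: Choosing the Imputer to Complement the Log.** Identity (4) holds for every $g$, including one with large error. The mistakes of $g$ add little variance where the log is dense. We therefore choose $g$ to make $\mathbb E[\ell_g/(\lambda+t)]$ small for the smallest possible query rate $t$. This replaces $h^\star$ in (3) by the best imputer in $\mathcal H$.

**Key Idea 2: A Pilot Sample.** Choosing $g$, $t$ and the query policy requires estimating variances only up to constant factors. Coverage $a$ suffices for this. We build a pilot sample from the log and supplement it by queries only where $\lambda<a$. Maintaining this minimum coverage is the only cost that involves the whole disagreement region.

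**Key Idea 3: A Learned Debiasing Strategy.** Let $\pi$ be a distribution over the remaining classifiers and let $u=\sum_h\pi(h)\chi_h$. Since $u\le1$,

$$
\sum_h\pi(h)\,\mathbb E\Big[\frac{\ell_g\chi_h}{\lambda_a+tu}\Big]=\mathbb E\Big[\frac{\ell_g\,u}{\lambda_a+tu}\Big]\le\mathbb E\Big[\frac{\ell_g}{\lambda_a+t}\Big].
$$

Thus querying at rate $tu$ achieves, on average over $\pi$, the variance bound for querying everywhere at rate $t$. For nearly optimal classifiers it costs only $t\,\mathbb Eu=O(t(\nu+\epsilon))$ queries. We run multiplicative weights on the pilot to obtain this variance bound for all classifiers at once. We then query only the part of the required coverage that the log does not supply.

### 3.2 Details of the Algorithm

In epoch $k$, with current disagreement region $R_k$, the routine $\mathrm{Sample}(w)$ forms a *block*. The block consists of $m_k=\kappa_km/4$ unused logged examples followed by the next $n_k=\kappa_kn/4$ online examples. An online example at $x$ is queried with probability

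$$
\mathbf 1\{x\in R_k\}\,\frac{w(x)-\lambda(x)}{n}.
$$

Each epoch uses two blocks. Since $\sum_{k=1}^K\kappa_k<2$, neither source is exhausted.

**Algorithm 1.** *Input:* $\epsilon$, $\delta$, $Q$, the logged data, and a stream of length $n\ge a$.

Set $V_0=\mathcal H$ and $\mathcal T=\{2^ja:1\le j\le K,\ 2^ja\le2n\}$. For $k=1,\dots,K$:

1. Set $R_k=\mathrm{DIS}(V_{k-1})$ and pick any reference $f\in V_{k-1}$.

2. Draw a pilot block with $\mathrm{Sample}(\lambda_a)$.

3. For $g\in\mathcal H$ and $t\in\mathcal T$, compute on the pilot
$$
S(g,t)=\sum_i\frac{a^2Z_i\,\ell_g(X_i,Y_i)\,\mathbf 1\{X_i\in R_k\}}{\lambda_a(X_i)\,(\lambda_a(X_i)+t)}.
$$
Among pairs with $S(g,t)\le14A$, choose one with the smallest $t$. If there is none, stop and output $f$.

4. Let $\pi_1$ be uniform on $V_{k-1}$. For each pilot example $i$ in order, set $u_i=\sum_h\pi_i(h)\chi_h$ and
$$
G_i(h)=\frac{a^2Z_i\,\ell_g(X_i,Y_i)\,\chi_h(X_i)}{\lambda_a(X_i)\,(\lambda_a(X_i)+tu_i(X_i))},\qquad \pi_{i+1}(h)\propto\pi_i(h)(1+G_i(h)).
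$$

5. Let $u^{\rm log}$ and $u^{\rm on}$ be the averages of the functions $u_i$ over the logged and the online indices, with $u^{\rm log}=0$ if $m=0$. Set
$$
w=\max\Big\{\lambda_a,\ \frac t4\,(u^{\rm log}+u^{\rm on})\Big\}.
$$

6. Draw a second block with $\mathrm{Sample}(w)$. For $h\in V_{k-1}$, compute on it
$$
\hat\Delta(h)=\frac1{m_k+n_k}\sum_is_h(X_i)-\frac8{\kappa_k}\sum_i\frac{Z_i\,s_h(X_i)\,\ell_g(X_i,Y_i)}{w(X_i)}.
$$

7. Set $V_k=\{h\in V_{k-1}:\hat\Delta(h)\le\min_{h'\in V_{k-1}}\hat\Delta(h')+\epsilon_k/2\}$.

*Output* any $\hat h\in V_K$.

All query probabilities are valid, because $0\le\lambda_a-\lambda\le w-\lambda\le\max\{a,t/2\}\le n$.

## 4 Analysis

All proofs are in the appendix.

### 4.1 Consistency

The central quantity is the *required coverage*

$$
\tau=\min\Big\{t\ge a:\ \min_{g\in\mathcal H}\mathbb E\Big[\frac{\ell_g}{\lambda+t}\Big]\le\frac{16\epsilon}{a}\Big\}.
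$$

We also use a version localized to each epoch. Let $\mathcal H_k=\{h\in\mathcal H:l(h)\le l(h^\star)+2\epsilon_k\}$ and $\mathrm{DIS}_k=\mathrm{DIS}(\mathcal H_k)$, and define

$$
\tau_k=\min\Big\{t\ge a:\ \min_{g\in\mathcal H}\mathbb E\Big[\frac{\ell_g\mathbf 1_{\mathrm{DIS}_k}}{\lambda+t}\Big]\le\frac{16\epsilon_k}{a}\Big\}.
$$

Then $\tau_k\le\tau\le\max\{a,\ a\nu/(16\epsilon)\}$, where the last inequality follows by taking $g=h^\star$.

**Theorem 1.** *Suppose that (5) holds and that*

$$
n\ge\max_{1\le k\le K}\tau_k,\qquad m+n\ge a(1+\nu/\epsilon). \tag{6}
$$

*Then, with probability at least $1-\delta$, Algorithm 1 outputs $\hat h\in\mathcal H$ with $l(\hat h)\le l(h^\star)+\epsilon$.*

Both conditions in (6) hold if $n\ge a(1+\nu/\epsilon)$, which is the order of the usual passive sample size. The query bound below does not grow with $n$. A learner that knows nothing about $\nu$ can therefore use any $n\ge a(1+1/\epsilon)$.

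### 4.2 Label Complexity

**Definition 2.** The *uncovered diameter*, *uncovered disagreement mass* and *uncovered disagreement coefficient* are

$$
\rho_k=\max_{h,h'\in\mathcal H_k}\Pr\big(h(X)\ne h'(X),\ \lambda(X)<\tau_k\big),\qquad \mu_k=\Pr\big(X\in\mathrm{DIS}_k,\ \lambda(X)<a\big),
$$

$$
\theta_a=\sup_{r\ge\nu+\epsilon}\frac1r\Pr\big(X\in\mathrm{DIS}(B(h^\star,r)),\ \lambda(X)<a\big)\le\theta.
$$

The diameter $\rho_k$ measures the disagreement of a single pair. Earlier bounds use the mass of the union over all pairs in its place.

**Theorem 3.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$ its conclusion holds and Algorithm 1 makes at most*

$$
\sum_{k=1}^K2^{k-K}\big(\tau_k\rho_k+a\mu_k\big)+L \tag{7}
$$

*queries. This quantity is at most*

$$
6\,\tau\min\{\nu,F(\tau)\}+8\,a\min\{\theta_a(\nu+K\epsilon),\,F(a)\}+L. \tag{8}
$$

### 4.3 Lower Bounds

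Fix a nonatomic marginal on $\mathcal X$, a known policy $Q=Q_0$, and numbers $m,\nu,\theta,\epsilon$. Call $D$ *admissible* for $\mathcal H$ if it has this marginal, satisfies $l(h^\star)\le\nu$, and satisfies (1). Call a learner *correct* for $\mathcal H$ if, under every admissible $D$, its output has error at most $l(h^\star)+\epsilon$ with probability at least $7/8$. The learner may know the marginal and use a stream of any length.

Let $U$ be a least covered set of mass $\nu$. That is, $\Pr(U)=\nu$ and $\{\lambda<s\}\subseteq U\subseteq\{\lambda\le s\}$ for some $s\ge0$. For $b>0$, define

$$
\bar\tau(b)=\min\Big\{t\ge b:\ \mathbb E\Big[\frac{\mathbf 1_U}{\lambda+t}\Big]\le\frac{16\epsilon}b\Big\},
$$

$$
\Lambda_1(b)=\bar\tau(b)\min\{\nu,F(\bar\tau(b))\},\qquad\Lambda_2(b)=b\min\{\theta(\nu+\epsilon),F(b)\}.
$$

**Theorem 4.** *Let $d\ge1$ be an integer and $b=d/(256\epsilon)$.*

1. *There is a class with $|\mathcal H|\le2^d$ for which every correct learner needs a query budget of at least $\frac12\Lambda_1(b)-d$. This holds even if it may output classifiers outside $\mathcal H$.*
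2. *There is a class with $|\mathcal H|\le\max\{8,\theta\}^d$ for which every correct learner with output in $\mathcal H$ needs a query budget of at least $\Lambda_2(b)-d$.*

Let $\mathsf M(N)$ be the least budget with which every class of size at most $N$ has a correct learner whose output lies in the class.

**Corollary 5.** *Let $N\ge\max\{8,\theta\}$, $d_1=\lfloor\log_2N\rfloor$ and $d_2=\lfloor\ln N/\ln\max\{8,\theta\}\rfloor$. Compute $L$ and $a$ with $|\mathcal H|=N$ and $\delta=1/8$. Then*

$$
\max\Big\{\frac12\Lambda_1\Big(\frac{d_1}{256\epsilon}\Big),\ \Lambda_2\Big(\frac{d_2}{256\epsilon}\Big)\Big\}-d_1\ \le\ \mathsf M(N)\ \le\ 6\Lambda_1(a)+8\,\frac{\nu+K\epsilon}{\nu+\epsilon}\,\Lambda_2(a)+L.
$$

To compare the two sides, display the dependence on $m$. The definitions give $\Lambda_j(Cb;m)=C\Lambda_j(b;m/C)$ for $j=1,2$. Also $L=\Theta(d_1)$ when $N\ge K$. In that case, apart from an additive $O(L)$:

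- The $\Lambda_1$ terms agree up to constant factors in the number of queries and in $m$.
- The $\Lambda_2$ terms agree in the same sense up to factors $O(\log2\theta)$. There is a further factor of at most $K$ in the queries, which is constant when $\nu\ge K\epsilon$.

If $mQ_0\ge a$ everywhere, the upper bound has no $\Lambda_2$ term and no logarithmic gap remains.

### 4.4 Unknown Logging Policies

Suppose the learner knows only a finite class $\mathcal Q\ni Q_0$. It takes $Q\in\mathcal Q$ to maximize the likelihood of the first $m/2$ pairs $(X_i,Z_i)$. It then runs Algorithm 1 with $m'$ of the remaining logged examples, where $m'$ is the largest multiple of $2^{K+1}$ satisfying

$$
m'\le m\cdot\min\Big\{\frac12,\ \frac{L}{4\ln(|\mathcal Q|/\delta)}\Big\}.
$$

**Theorem 6.** *Let $n\ge a(1+\nu/\epsilon)$. With probability at least $1-2\delta$, this learner has excess error at most $\epsilon$, and its number of queries is at most eight times (8) evaluated at the coverage $m'Q_0/16$.*

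When $\ln|\mathcal Q|=O(L)$, not knowing the policy therefore costs only constant factors. No lower bound on $Q_0$ is required.

### 4.5 Remarks

In these comparisons $Q=Q_0$ and $\nu=l(h^\star)$.

**Comparison with Yan et al. (2018).** Let $q_0=\inf Q_0$. Then $\tau\le\max\{a,\ a\nu/(16\epsilon)-mq_0\}$, so (8) is

$$
O\Big(\nu\Big(\frac{c_0L\nu}{\epsilon^2}-mq_0\Big)_++\theta L\Big(\frac\nu\epsilon+\log\frac1\epsilon\Big)\Big).
$$

The leading term of (2) has lost its factor $\theta$. In (7), the infimum may also be restricted to $\mathrm{DIS}_k$ in each epoch.

**Comparison with Yan et al. (2019).** A clipped set of mass $O(\epsilon)$ contributes $O(\epsilon/a)$ to the expectation defining $\tau$. Hence any $n$ satisfying (3), with a small enough constant and with $L$ as the logarithm, has $\tau\le\max\{a,n\}$. Their leading term $\tilde\theta\nu n$ is replaced by at most $6\nu\tau$.

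Moreover, $\tau$ can be far smaller than their $n$. Let $\mathcal H=\{h_1,h_2\}$, where $h_1$ and $h_2$ are wrong exactly on disjoint sets of masses $\nu$ and $\nu+2\epsilon$, with $\nu\gg\epsilon$. Let $Q_0$ be $0$ on the first set and $1$ elsewhere, and let $m$ be large. Their bound is of order $L\nu^2/\epsilon^2$. Imputing with the suboptimal $h_2$ gives $\tau=a$, and (8) is $O(L\nu/\epsilon)$.

**A small log can save a polynomial factor.** Let $Q_0$ be constant with $mQ_0=a$, and take $\nu=\epsilon^{3/4}$ and $\theta\asymp1/\nu$. Then $F(a)=0$, and (8) is $O(L\epsilon^{-1/2})$. Theorem 4(1) shows that this order is optimal. Both earlier bounds are of order $L\epsilon^{-5/4}$. By Theorem 4(2) with $m=0$, a learner that ignores the log needs $\Omega(d/\epsilon)$ queries on some class with $\log|\mathcal H|=O(d\log(1/\epsilon))$.

**A policy without overlap.** Let $X$ be uniform on $[0,1]$ and $Q_0(x)=x^2$. Then $\mathbb E[\mathbf 1_U/(\lambda+t)]\asymp\min\{\nu,\sqrt{t/m}\}/t$. For $b\asymp d/\epsilon$ with $\bar\tau(b)>b$, this gives

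$$
\Lambda_1(b)\asymp\min\Big\{\frac{d\nu^2}{\epsilon^2},\ \frac{d^3}{m^2\epsilon^6}\Big\}.
$$

The log does not reduce this term until $m\asymp d/(\nu\epsilon^2)$, and it then falls quadratically in $m$.

## 5 Related Work

The closest works are Yan et al. (2018, 2019). From them we take the model, the geometric splitting of the data, the use of multiple importance sampling, and the principle of not querying well logged points. We know of no earlier lower bound on the number of queries in this model as a function of the logging policy. Agrawal et al. (2023) study a related question for best-arm identification with offline data.

Without logged data, agnostic disagreement-based learning goes back to Balcan et al. (2009) and Hanneke (2007). Zhang and Chaudhuri (2014) query only part of the disagreement region. Hanneke (2025) obtains the optimal leading term $O((d+\log(1/\delta))\nu^2/\epsilon^2)$ for VC dimension $d$ by isolating a region of high variance. The discovery that $\theta$ is unnecessary in the leading term is his. His lower-order term depends on the star number and can be smaller than ours. This is consistent with Theorem 4(2), since his output need not lie in $\mathcal H$.

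Huang et al. (2015) and Katz-Samuels et al. (2021) choose query probabilities by imposing a variance constraint for each classifier. Their constraints charge every point of disagreement. Ours charge only the mistakes of the imputer, discounted by the logged coverage. Controlling all variances through one distribution over hypotheses is an idea from contextual bandits (Dudík et al., 2011a; Agarwal et al., 2014), and the resulting query rule resembles query by committee (Freund et al., 1997). The update in Step 4 is the Prod rule of Cesa-Bianchi et al. (2007).

Our first lower bound uses Assouad's method (see Tsybakov, 2009). It extends the bounds of Kääriäinen (2006) and Beygelzimer et al. (2009) by letting the label margin vary with the coverage. The second adapts the search problems of Dasgupta (2005) and Hanneke and Yang (2015). The likelihood argument in Theorem 6 is classical (Wong and Shen, 1995).

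## 6 Conclusion and Future Work

We have determined the label complexity of active learning with logged data for every logging policy, up to the factors described after Corollary 5. A log helps at two scales. Coverage of order $L/\epsilon$ removes the dependence on the disagreement coefficient, and coverage $\tau$ removes the need to query.

Several questions remain. The second term has logarithmic gaps. Algorithm 1 enumerates $\mathcal H$ and has large constants, so an oracle-efficient version would be needed for practical use. We also do not know whether the discount on $m$ in Theorem 6 is necessary for large policy classes.

# Appendix

## A Preliminaries

### A.1 Summary of Key Notations

Appendices A–E assume (5) and (6). Let $\zeta=(\sqrt\lambda-\sqrt{\lambda_0})^2$, so that $\mathbb E\zeta\le L$. The expectation of a function of $(x,y)$ is always over a fresh draw from $D$, with the function held fixed.

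Within epoch $k$ we write $\kappa=\kappa_k$. We repeatedly use

$$
\kappa a\epsilon_k=A,\qquad L/a\le\epsilon_k/c_0. \tag{9}
$$

In Lemmas 10–12 we condition on the earlier epochs and assume $V_{k-1}\subseteq\mathcal H_k$. In particular, $R_k\subseteq\mathrm{DIS}_k$. For $h\in V_{k-1}$, the functions $s_h$ and $\chi_h$ vanish outside $R_k$.

### A.2 Elementary Facts

**Fact 7 (Bernstein's inequality).** *Let $W$ be a sum of independent variables, each at most $M$ in absolute value, whose second moments sum to at most $v$. With probability at least $1-2e^{-L}$,*

$$
|W-\mathbb EW|\le\sqrt{2vL}+\tfrac43ML.
$$

**Lemma 8.** *Let $(G_i)$ be a finite adapted sequence in $[0,1]$, and let $\bar G_i$ be the conditional mean of $G_i$ given the past. Each of the following holds with probability at least $1-e^{-L}$:*

$$
\text{(a)}\ \ \sum_iG_i\le(e-1)\sum_i\bar G_i+L,\qquad\quad\text{(b)}\ \ \sum_i\bar G_i\le2\sum_i\ln(1+G_i)+2L.
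$$

*Proof.* For $z\in[0,1]$ we have $e^z\le1+(e-1)z$ and $(1+z)^{-1}\le1-z/2$. So the partial products of $e^{G_i-(e-1)\bar G_i}$, and those of $e^{\bar G_i/2}/(1+G_i)$, are supermartingales starting at $1$. Apply Markov's inequality to each. ∎

### A.3 Facts on Sampled Blocks

**Lemma 9.** *Consider a block drawn by $\mathrm{Sample}(w)$, and let $w_0=w+\lambda_0-\lambda$. For every bounded $\phi(x,y)$ that vanishes for $x\notin R_k$,*

$$
\mathbb E\sum_iZ_i\phi(X_i,Y_i)=\frac\kappa4\,\mathbb E[w_0\phi].
$$

*Moreover, pointwise,*

$$
|w_0-w|\le2\sqrt{w\zeta}+\zeta,\qquad w/2-\zeta\le w_0\le2w+2\zeta.
$$

*Proof.* Each logged example contributes $\mathbb E[Q_0\phi]$ and each online example contributes $\mathbb E[(w-\lambda)\phi]/n$. Summing gives the identity.

Next, $w_0-w=2\sqrt\lambda(\sqrt{\lambda_0}-\sqrt\lambda)+\zeta$ and $\lambda\le w$. Hence $|w_0-w-\zeta|\le2\sqrt{w\zeta}$. The inequalities follow from this together with $2\sqrt{w\zeta}\le w+\zeta$ and $2\sqrt{w\zeta}\le w/2+2\zeta$. ∎

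## B Deviation Bounds

We first show that a variance bound for each classifier makes Step 6 accurate.

**Lemma 10.** *Condition also on the pilot, and suppose that*

$$
\mathbb E[\ell_g\chi_h/w]\le1200\,\epsilon_k/a\qquad\text{for all }h\in V_{k-1}. \tag{10}
$$

*With probability at least $1-4|\mathcal H|e^{-L}$, every $h\in V_{k-1}$ satisfies $|\hat\Delta(h)-(l(h)-l(f))|\le\epsilon_k/4$.*

*Proof.* Fix $h$ and write $\hat\Delta(h)=W_1-2W_2$, where

$$
W_1=\sum_i\frac{s_h(X_i)}{m_k+n_k},\qquad W_2=\frac4\kappa\sum_i\frac{Z_is_h(X_i)\ell_g(X_i,Y_i)}{w(X_i)}.
$$

By (6), (9) and $\epsilon\le\epsilon_k$,

$$
m_k+n_k\ge\frac{\kappa a}4\Big(1+\frac\nu\epsilon\Big)\ge\frac{A(\nu+\epsilon_k)}{4\epsilon_k^2}.
$$

Also $\mathbb E\chi_h\le l(h)+l(f)\le4(\nu+\epsilon_k)$. So the terms of $W_1$ are at most $4\epsilon_k/A$ in absolute value, and their second moments sum to at most $16\epsilon_k^2/A$.

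Since $w\ge a$, the terms of $W_2$ are at most $4/(\kappa a)=4\epsilon_k/A$ in absolute value. By Lemma 9, (10) and (9), their second moments sum to

$$
\frac4\kappa\,\mathbb E\Big[\frac{w_0\ell_g\chi_h}{w^2}\Big]\le\frac4\kappa\Big(\frac{2400\epsilon_k}a+\frac{2L}{a^2}\Big)\le\frac{10^4\epsilon_k^2}A.
$$

By Fact 7, with probability at least $1-4e^{-L}$, each of $W_1$ and $W_2$ differs from its mean by at most

$$
\epsilon_k\Big(\sqrt{\frac{2\cdot10^4}{c_0}}+\frac{16}{3c_0}\Big)\le0.045\,\epsilon_k.
$$

The means are $\mathbb EW_1=\mathbb Es_h$ and $\mathbb EW_2=\mathbb E[s_h\ell_gw_0/w]$. Lemma 9 and Cauchy–Schwarz give

$$
|\mathbb EW_2-\mathbb E[s_h\ell_g]|\le2\sqrt{\mathbb E[\ell_g\chi_h/w]\;\mathbb E\zeta}+\frac{\mathbb E\zeta}a\le\epsilon_k\Big(2\sqrt{\frac{1200}{c_0}}+\frac1{c_0}\Big)\le0.022\,\epsilon_k.
$$

By (4), the total error is at most $(3\cdot0.045+2\cdot0.022)\epsilon_k<\epsilon_k/4$. A union bound over $h$ completes the proof. ∎

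## C Technical Lemmas

The next lemma bounds the query rate chosen from the pilot.

**Lemma 11.** *With probability at least $1-e^{-L}$, Step 3 finds a pair, and its rate satisfies $t\le2\tau_k$.*

*Proof.* Let $g^\circ$ attain the inner minimum in the definition of $\tau_k$ at $t=\tau_k$. Let $t^\circ$ be the least of $2a,\dots,2^Ka$ that is at least $\tau_k$. It exists because $\tau_k\le2^Ka$. We have $t^\circ\le2\tau_k\le2n$, so $t^\circ\in\mathcal T$.

The summands of $S(g^\circ,t^\circ)$ lie in $[0,1]$. Lemma 9 with $w=\lambda_a$ gives

$$
\mathbb ES(g^\circ,t^\circ)\le\frac\kappa4\Big(2a^2\,\mathbb E\Big[\frac{\ell_{g^\circ}\mathbf 1_{R_k}}{\lambda_a+t^\circ}\Big]+2L\Big)\le\frac\kappa4(32a\epsilon_k+2L)\le8A+\frac L2.
$$

By Lemma 8(a), with probability at least $1-e^{-L}$,

$$
S(g^\circ,t^\circ)\le(e-1)(8A+L/2)+L\le14A.
$$

On this event Step 3 finds a pair with $t\le t^\circ$. ∎

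The following lemma is the main step. It shows that one pass over the pilot controls the variance of every remaining classifier.

**Lemma 12.** *With probability at least $1-K|\mathcal H|^2e^{-L}$, if Step 3 finds a pair then (10) holds.*

*Proof.* The pilot is sampled without reference to $(g,t)$. So we may define the process in Step 4 for every fixed $(g,t)\in\mathcal H\times\mathcal T$. In each such process, $u_i$ depends only on the examples before $i$, and $G_i(h)\in[0,1]$.

Apply Lemma 8(b) to every triple $(g,t,h)$ with $h\in V_{k-1}$. There are at most $K|\mathcal H|^2$ triples. We work on the event that all these inequalities hold, and consider the pair selected in Step 3.

*Upper bound on the conditional means.* Write $\langle\pi_i,G_i\rangle=\sum_h\pi_i(h)G_i(h)$. The function $u_i$ is at most $1$ and vanishes outside $R_k$, so

$$
\frac{u_i}{\lambda_a+tu_i}\le\frac{\mathbf 1_{R_k}}{\lambda_a+t}.
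$$

Hence $\sum_i\langle\pi_i,G_i\rangle\le S(g,t)\le14A$. The final probability assigned to $h$ is

$$
\frac1{|V_{k-1}|}\prod_i\frac{1+G_i(h)}{1+\langle\pi_i,G_i\rangle}\le1.
$$

Taking logarithms gives $\sum_i\ln(1+G_i(h))\le L+14A$. Lemma 8(b) then yields

$$
\sum_i\bar G_i(h)\le28A+4L. \tag{11}
$$

*Lower bound on the conditional means.* Define the $[0,1]$-valued functions

$$
\psi_i=\frac{a^2\ell_g\chi_h}{\lambda_a(\lambda_a+tu_i)},\qquad\psi=\frac{a^2\ell_g\chi_h}{5\lambda_aw}.
$$

For a logged index, $\bar G_i(h)=\mathbb E[Q_0\psi_i]$. For an online index, $\bar G_i(h)=\mathbb E[(\lambda_a-\lambda)\psi_i]/n$.

By Step 5, both $\lambda_a+tu^{\rm log}$ and $\lambda_a+tu^{\rm on}$ are at most $5w$. The map $u\mapsto1/(\lambda_a+tu)$ is convex. So the average of $\psi_i$ over the online indices is at least $\psi$ pointwise, and the same holds for the logged indices when $m>0$. Therefore

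$$
\sum_i\bar G_i(h)\ge\frac\kappa4\,\mathbb E[(\lambda_0+\lambda_a-\lambda)\psi]\ge\frac\kappa4\,\mathbb E[(\lambda_a/2-\zeta)\psi]\ge\frac{\kappa a^2}{40}\,\mathbb E\Big[\frac{\ell_g\chi_h}w\Big]-\frac L4,
$$

where the second inequality is from Lemma 9. Combining this with (11) and (9),

$$
\mathbb E\Big[\frac{\ell_g\chi_h}w\Big]\le\frac{40\cdot29A}{\kappa a^2}=\frac{1160\,\epsilon_k}a.\qquad∎
$$

## D Proof of Consistency

*Proof of Theorem 1.* We show by induction that $h^\star\in V_k$ and that every $h\in V_k$ has $l(h)\le l(h^\star)+\epsilon_k$. This holds for $k=0$ because $\epsilon_0\ge1$.

Suppose it holds for $k-1$. Then $V_{k-1}\subseteq\mathcal H_k$, since $\epsilon_{k-1}=2\epsilon_k$. The conclusions of Lemmas 10–12 all hold except with conditional probability at most

$$
(1+K|\mathcal H|^2+4|\mathcal H|)e^{-L}\le6K|\mathcal H|^2e^{-L}.
$$

When they hold, every estimate in Step 6 is accurate to $\epsilon_k/4$. Thus $\hat\Delta(h^\star)\le\hat\Delta(h)+\epsilon_k/2$ for all $h\in V_{k-1}$, so $h^\star\in V_k$. For $h\in V_k$,

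$$
l(h)-l(h^\star)\le\hat\Delta(h)-\hat\Delta(h^\star)+\epsilon_k/2\le\epsilon_k.
$$

Let $\mathcal E$ be the event that these conclusions hold in all $K$ epochs. Then $\Pr(\mathcal E)\ge1-6\delta/7$, and on $\mathcal E$ the output has excess error at most $\epsilon_K=\epsilon$. ∎

## E Proof of Label Complexity

*Proof of Theorem 3.* Apply Lemma 8(a) to the online query indicators of the whole run. It fails with probability at most $e^{-L}\le\delta/7$. In a block drawn by $\mathrm{Sample}(w)$, the conditional means of these indicators sum to $\frac{\kappa_k}4\mathbb E[\mathbf 1_{R_k}(w-\lambda)]$.

Work on $\mathcal E$, where $R_k\subseteq\mathrm{DIS}_k$ and $t\le2\tau_k$. For the pilot, $\mathbb E[\mathbf 1_{R_k}(\lambda_a-\lambda)]\le a\mu_k$. For the second block, put $\bar u=(u^{\rm log}+u^{\rm on})/2\le1$. Then

$$
w-\lambda\le a\,\mathbf 1\{\lambda<a\}+\tau_k\,\bar u\,\mathbf 1\{\lambda<\tau_k\}.
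$$

The function $\bar u$ is a nonnegative combination, of total weight at most one, of functions $\chi_h$ with $h,f\in\mathcal H_k$. Hence $\mathbb E[\mathbf 1_{R_k}(w-\lambda)]\le a\mu_k+\tau_k\rho_k$. With probability at least $1-\delta$, the event $\mathcal E$ holds and the number of queries is at most

$$
\frac{e-1}4\sum_k\kappa_k(2a\mu_k+\tau_k\rho_k)+L,
$$

which is at most (7).

To derive (8), consider two cases.

- If $\tau_k=a$, then $\rho_k\le\mu_k$, so $\tau_k\rho_k\le a\mu_k$.
- If $\tau_k>a$, the inequality defining $\tau_k$ fails at $t=a$, which forces $\nu>16\epsilon_k$. Then $\rho_k\le2\nu+4\epsilon_k\le3\nu$. Also $\tau_k\le\tau$ and $\rho_k\le F(\tau)$.

Since $\sum_k\kappa_k\le2$, the quantity (7) is therefore at most

$$
6\tau\min\{\nu,F(\tau)\}+2a\sum_k\kappa_k\mu_k+L. \tag{12}
$$

Finally, $\mathcal H_k\subseteq B(h^\star,2\nu+2\epsilon_k)$, so $\mu_k\le\min\{2\theta_a(\nu+\epsilon_k),F(a)\}$. Using $\sum_k\kappa_k\epsilon_k=K\epsilon$,

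$$
\sum_k\kappa_k\mu_k\le4\min\{\theta_a(\nu+K\epsilon),F(a)\}. \tag{13}
$$

Substituting into (12) gives (8). ∎

## F Proof of the Lower Bounds

In both parts of Theorem 4, $T$ denotes the learner's query budget, and $d=256b\epsilon$.

*Proof of Theorem 4(1).* Write $t=\bar\tau(b)$. One of the sets $U$ and $\{\lambda<t\}$ contains the other, so

$$
\mathbb E\Big[\frac{\mathbf 1_U}{\lambda+t}\Big]\ge\frac{\min\{\nu,F(t)\}}{2t}. \tag{14}
$$

If $t=b$, this gives $\Lambda_1(b)\le32b\epsilon<d$, and there is nothing to prove. Otherwise, by continuity, the left side of (14) equals $16\epsilon/b$.

*Construction.* Define the margin

$$
\beta(x)=\frac b{2(\lambda(x)+t)}\le\frac12,\qquad\text{so that}\qquad\mathbb E[\beta\mathbf 1_U]=8\epsilon.
$$

By nonatomicity, partition $U$ into $U_1,\dots,U_d$ with $\mathbb E[\beta\mathbf 1_{U_i}]=8\epsilon/d$. For $\sigma\in\{-1,1\}^d$, let $\Pr(Y=1\mid x)=(1+\sigma_i\beta(x))/2$ on $U_i$, and let $Y=0$ outside $U$.

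Let $\mathcal H$ consist of the Bayes classifiers $h_\sigma$ of these $2^d$ distributions. Every $h_\sigma$ is correct outside $U$, and $\mathrm{DIS}(\mathcal H)\subseteq U$. So each distribution is admissible.

*Reduction to testing.* Given any output classifier, let $\hat\sigma_i$ be the sign corresponding to its $\beta$-weighted majority prediction on $U_i$. Each $i$ with $\hat\sigma_i\ne\sigma_i$ contributes at least $4\epsilon/d$ to the excess error. A successful output therefore has at most $d/4$ wrong signs. For uniform $\sigma$ and $i$, a correct learner has

$$
\Pr(\hat\sigma_i\ne\sigma_i)\le\tfrac14+\tfrac18=\tfrac38.
$$

Let $P_\sigma$ be the law of the transcript, and let $\sigma^{(i)}$ be $\sigma$ with sign $i$ flipped. Let $I$ be the average of $\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})$ over $\sigma$ and $i$. The two-point testing bound, Pinsker's inequality and Jensen's inequality give

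$$
\Pr(\hat\sigma_i\ne\sigma_i)\ge\tfrac12\big(1-\sqrt{I/2}\big).
$$

Hence $I\ge1/8$.

*Information bound.* One label at $x\in U_i$ contributes divergence $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. Let $T_i$ be the number of queries in $U_i$. We have $\lambda\beta\le b/2$ and $\beta\le b/(2t)$, so the chain rule gives

$$
\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})\le4\,\mathbb E[\lambda\beta^2\mathbf 1_{U_i}]+\frac{b^2}{t^2}\,\mathbb E_\sigma T_i\le\frac{16b\epsilon}{d}+\frac{b^2}{t^2}\,\mathbb E_\sigma T_i.
$$

Averaging, $\frac18\le\frac1{16}+\frac{b^2T}{dt^2}$. Together with (14), this gives

$$
T\ge\frac{dt^2}{16b^2}=t^2\cdot\frac{16\epsilon}b\ge\frac t2\min\{\nu,F(t)\}=\frac12\Lambda_1(b).\qquad∎
$$

*Proof of Theorem 4(2).* Let $p=\min\{\theta(\nu+\epsilon),F(b)\}$. If $p<32\epsilon$, then $\Lambda_2(b)<d$ and there is nothing to prove. Otherwise set

$$
r=\min\{\nu+4\epsilon,\ p/8\},\qquad J=\lfloor p/r\rfloor,\qquad\beta=4\epsilon/r.
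$$

Then $\beta\le1$, $8\le J\le\max\{8,\theta\}$ and $p/2\le Jr\le p$.

*Construction.* Inside $\{\lambda<b\}$, choose disjoint cells $C_{ij}$ of mass $r/d$, for $i\le d$ and $j\le J$. Call $\bigcup_jC_{ij}$ *group* $i$. For $\sigma\in\{1,\dots,J\}^d$, let $h_\sigma$ be the indicator of $\bigcup_iC_{i\sigma_i}$, and let $\mathcal H$ consist of these classifiers. The distribution indexed by $\sigma$ has $\Pr(Y=1\mid x)=\beta h_\sigma(x)$.

Under this distribution, the error of $h_{\hat\sigma}$ in group $i$ is $(1-\beta)r/d$ if $\hat\sigma_i=\sigma_i$, and $(1+\beta)r/d$ otherwise. So $l(h^\star)=r-4\epsilon\le\nu$. Also $\Pr(\mathrm{DIS}(\mathcal H))\le p\le\theta(\nu+\epsilon)$, so the distribution is admissible.

Each wrong coordinate costs $8\epsilon/d$, so a successful output has at most $d/8$ of them. For uniform $\sigma$ and $i$, a correct learner therefore has

$$
\Pr(\hat\sigma_i=\sigma_i)\ge(7/8)^2=49/64. \tag{15}
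$$

*Coupling.* Let $T_i$ count the queries in group $i$, and put $M=4T/d$. In any run, at most $d/4$ groups have $T_i>M$.

Fix $i$ and the other coordinates of $\sigma$. Let $P_j$ be the law of the run when $\sigma_i=j$, and $P_0$ its law when all labels in group $i$ are $0$. Couple the two runs by using the same data and internal randomness, except that under $P_j$ each label in $C_{ij}$ is independently changed to $1$ with probability $\beta$.

In the $P_0$-run, let $O_j$ count the labels in $C_{ij}$ that are either revealed in the log or obtained among the first $\lfloor M\rfloor$ queries in group $i$. The two runs agree until a changed label is observed. So if none of these $O_j$ labels is changed and the $P_j$-run has $T_i\le M$, the runs coincide. The changes are independent of the $P_0$-run, so

$$
P_j(\hat\sigma_i=j,\ T_i\le M)\le P_0(\hat\sigma_i=j)+\beta\,\mathbb E_0O_j.
$$

Since $\lambda<b$ on the cells, $\sum_j\mathbb E_0O_j\le bJr/d+M$. Average over $j$, the other coordinates and $i$, and add the probability that $T_i>M$. This gives

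$$
\Pr(\hat\sigma_i=\sigma_i)\le\frac14+\frac1J+\frac{\beta br}d+\frac{\beta M}J\le\frac14+\frac18+\frac1{64}+\frac T{8bp}.
$$

Comparing with (15), $T\ge3bp\ge\Lambda_2(b)$. ∎

*Proof of Corollary 5.* The lower bound is Theorem 4 applied with $d_1$ and with $d_2\le d_1$.

For the upper bound, take an admissible $D$ and let $\eta(x)=\Pr(h^\star(X)\ne Y\mid X=x)$. Then $0\le\eta\le1$ and $\mathbb E\eta\le\nu$. With $s$ as in the definition of $U$,

$$
(\mathbf 1_U-\eta)\Big(\frac1{\lambda+t}-\frac1{s+t}\Big)\ge0
$$

pointwise. Taking expectations gives $\mathbb E[\ell_{h^\star}/(\lambda+t)]\le\mathbb E[\mathbf 1_U/(\lambda+t)]$ for every $t>0$. Hence $\tau\le\bar\tau(a)$.

The map $t\mapsto t\min\{\nu,F(t)\}$ is nondecreasing and $\theta_a\le\theta$, so (8) is at most the stated upper bound. Run Algorithm 1 on a stream satisfying (6), with confidence parameter $|\mathcal H|^2/(8N^2)\le1/8$ so that $L$ has the stated value. Stop it if it would exceed the bound. By Theorem 3, this learner is correct. ∎

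## G Proof for Unknown Logging Policies

*Proof of Theorem 6.* For $Q'\in\mathcal Q$, let $H(Q')=\mathbb E(\sqrt{Q'}-\sqrt{Q_0})^2$. For one pair $(X,Z)$, the square root of the likelihood ratio of $Q'$ to $Q_0$ has mean

$$
\mathbb E\Big[\sqrt{Q'Q_0}+\sqrt{(1-Q')(1-Q_0)}\Big]\le1-H(Q')/2.
$$

By Markov's inequality, $Q'$ has likelihood at least that of $Q_0$ on $m/2$ pairs with probability at most $e^{-mH(Q')/4}$. A union bound shows that, with probability at least $1-\delta$, the selected policy has $H(Q)\le4\ln(|\mathcal Q|/\delta)/m$.

Condition on such a $Q$. It is independent of the remaining data, and (5) holds for $\lambda=m'Q$ and $\lambda_0=m'Q_0$. So Theorems 1 and 3 apply. It remains to compare (12) with the quantities computed from $\lambda'=\lambda_0/16$, which we mark with primes.

On the set $\{\lambda<4t,\ \lambda'\ge t\}$ we have $\zeta\ge4t$, so this set has mass at most $L/(4t)$. Hence

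$$
F(4t)\le F'(t)+\frac L{4t},\qquad\mu_k\le\mu_k'+\frac L{4a}.
$$

Next, $\lambda_0+4t\le2(\lambda+4t)+2\zeta$. Dividing by $(\lambda_0+4t)(\lambda+4t)$ gives

$$
\frac1{\lambda+4t}\le\frac1{2(\lambda'+t)}+\frac\zeta{8t^2}.
$$

Take $t=\tau'\ge a$, and let $g$ attain the minimum in the definition of $\tau'$. Then

$$
\mathbb E\Big[\frac{\ell_g}{\lambda+4\tau'}\Big]\le\frac{8\epsilon}a+\frac L{8a^2}\le\frac{16\epsilon}a,
$$

so $\tau\le4\tau'$. Consequently, (12) is at most

$$
24\,\tau'\min\{\nu,F'(\tau')\}+2a\sum_k\kappa_k\mu_k'+8L.
$$

By (13) applied to $\lambda'$, this is at most eight times (8) evaluated at $\lambda'$. ∎
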